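\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defin}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\ts}{\tilde{\sigma}}
\newcommand{\tu}{\tilde{\boldsymbol{u}}}
\newcommand{\tv}{\tilde{\boldsymbol{v}}}
\newcommand{\SURE}{\mathrm{SURE}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
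\DeclareMathOperator{\dv}{div}

\title{A short proof of the optimality of SURE shrinkage of singular values in low-rank matrix denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the recovery of a low-rank matrix in Gaussian noise by shrinking singular values with weights that minimize Stein's unbiased risk estimate (SURE). Bigot, Deledalle and F\'eral computed the limit of SURE in the spiked population model, and showed that these weights converge to the asymptotically optimal ones. Their proof builds on the Marchenko--Pastur theorem and on the phase transition theorem for singular values. We give a short proof, under the same assumptions, that requires neither. It uses the resolvent at real points, concentration on the sphere, and the standard bound on the norm of a Gaussian matrix. The locations of the outlying singular values and the optimality of the limiting rule are proved along the way.
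\end{abstract}

\section{Introduction}

\subsection{Low-rank matrix denoising in Gaussian noise}

Many data sets can be described as a matrix of small rank corrupted by noise. One observes
\[
\bY=\bX+\bW\in\R^{n\times m},
\]
and the aim is to estimate $\bX$ in the Frobenius norm $\|\cdot\|_F$. We work throughout in the asymptotic setting of Bigot, Deledalle and F\'eral \cite{BDF17}, whose results are quoted with the numbering of the arXiv version.

\begin{defin}\label{def:spiked}
In the \emph{Gaussian spiked population model}:
\begin{itemize}
\item the entries of $\bW$ are independent with law $\mathcal N(0,1/m)$;
\item $\bX$ is deterministic, with singular value decomposition (SVD) $\sum_{k=1}^{r^*}\sigma_k\bu_k\bv_k^t$, where $r^*$ and $\sigma_1>\dots>\sigma_{r^*}>0$ do not depend on $n$;
\item $m=m_n\ge n$, and $n/m\to c\in(0,1]$ as $n\to\infty$.
\end{itemize}
\end{defin}

Nothing is assumed about the joint law of the noise matrices for different $n$. We put $\sigma_k=0$ for $k>r^*$ and $c_+=1+\sqrt c$, and we define $\rho(\sigma)>0$ by
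\begin{equation}\label{eq:rho}
\rho^2(\sigma)=\frac{(1+\sigma^2)(c+\sigma^2)}{\sigma^2}=\sigma^2+1+c+\frac{c}{\sigma^2}.
\end{equation}
The function $\rho$ is an increasing bijection from $(c^{1/4},\infty)$ onto $(c_+,\infty)$.

\subsection{Spectral estimators driven by SURE}

Let $\bY=\sum_{k=1}^n\ts_k\tu_k\tv_k^t$ be the SVD of the data, with $\ts_1\ge\dots\ge\ts_n$. A spectral estimator of order $r$ has the form
\[
\hat{\bX}^f=f(\bY)=\sum_{k=1}^r f_k(\ts_k)\,\tu_k\tv_k^t .
\]
Its SURE \cite{Ste81,CSLT13} is the sum of $-n+\sum_{k>r}\ts_k^2$, which does not involve $f$, and of
\begin{equation}\label{eq:sure}
\overline{\SURE}(\hat{\bX}^f)=\sum_{k=1}^r\big(f_k(\ts_k)-\ts_k\big)^2+\frac2m\dv f(\bY).
\end{equation}
Here
\begin{equation}\label{eq:div}
\dv f(\bY)=\sum_{k=1}^r\Big[f_k'(\ts_k)+f_k(\ts_k)\Big(\frac{m-n}{\ts_k}+2nT_k\Big)\Big],
\qquad
T_k=\frac1n\sum_{\ell\ne k}\frac{\ts_k}{\ts_k^2-\ts_\ell^2},
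\end{equation}
where $\ell$ runs from $1$ to $n$. For our purposes these formulas are definitions, and unbiasedness will play no role. Taking $f_k(s)=w_ks$ and minimizing \eqref{eq:sure} over $w_k\ge0$ gives
\[
w_k(\bY)=\Big(1-\frac{1+m-n+2n\ts_kT_k}{m\ts_k^2}\Big)_+ .
\]
The estimator of \cite{BDF17} applies these weights above the threshold $c_+$:
\begin{equation}\label{eq:est}
\hat{\bX}^r_w=\sum_{k=1}^r\hat\sigma_k\tu_k\tv_k^t,
\qquad \hat\sigma_k=w_k(\bY)\,\ts_k\,\mathbf 1_{\{\ts_k>c_+\}}.
\end{equation}

\subsection{Main contributions}

The main theoretical result of \cite{BDF17} is the almost sure limit of $T_k$ (Proposition~3.2 there). It yields the limit of SURE (Lemma~3.1 there) and the convergence of \eqref{eq:est} to the optimal shrinkage rule. We prove these three statements in full. The risk identities for exponential families in Section~2 of that paper, which come directly from integration by parts and its discrete analogue, are not revisited.

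The idea is the following. In a basis adapted to the right singular vectors of $\bX$, all but $r^*$ columns of $\bY$ are pure noise. Let $R$ be the resolvent, at a real point $z$, of the Wishart matrix formed from these noise columns. Adding a column $b$ creates an eigenvalue at $z$ when $b^tRb=1$, and rotational invariance gives $b^tRb\approx|b|^2\,n^{-1}\tr R$. The $k$-th signal column has squared length close to $c+\sigma_k^2$. One therefore expects
\[
\frac1n\sum_{\ell\ne k}\frac1{\ts_k^2-\ts_\ell^2}\longrightarrow\frac1{c+\sigma_k^2},
\]
which is the required limit. In other words, the limit of $T_k$ is the eigenvalue equation of the outlier, and both can be obtained in one argument. This leads to three simplifications.

\begin{itemize}
\item \emph{No limiting spectral distribution is needed.} The proof in \cite{BDF17} uses the Marchenko--Pastur theorem, the explicit Cauchy transform of that law, Weyl's inequalities, Ascoli's theorem and a formula for the inverse of $\rho$. We use none of them. At $z=\rho^2(\sigma)$, the normalized trace of $R$ asymptotically solves a quadratic equation that factors, and monotonicity in $\sigma$ selects the root.

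\item \emph{The phase transition theorem is not an input.} The limit of $\ts_k$ is quoted in \cite{BDF17} from \cite{BGN12}. There it is obtained from a $2r^*\times2r^*$ determinant, uniform convergence of analytic functions and a continuity lemma for zeros. Here it follows from counting the diagonal entries larger than one in a diagonal matrix.

\item \emph{Optimality needs no theorem on singular vectors.} It follows from the limit of $\ts_k$ by convexity.
\end{itemize}

The only fact we borrow about the spectrum of a random matrix is the textbook upper bound \eqref{eq:norm} on $\|\bW\|$. Control of this norm is also a prerequisite of \cite{BGN12}.

\subsection{Related results in the literature}

The optimal rule for the Frobenius loss is due to Shabalin and Nobel \cite{SN13}, Nadakuditi \cite{Nad14}, and Gavish and Donoho \cite{GD17}. The limits of the outliers and of their singular vectors were obtained in \cite{BS06,Pau07,BGN12}, for covariance and additive models, in some cases well beyond Gaussian noise. None of the limits below is therefore new.

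Our tools are also classical. The closest arguments are those of Paul \cite{Pau07} and Nadler \cite{Nad08} for spiked covariance matrices, presented in detail by Johnstone and Yang \cite{JY18}. They separate the spiked coordinates from the noise and relate the spike to a resolvent trace at the outlier, as we do, and they evaluate this trace with the Marchenko--Pastur law. Removing one column at a time is the usual way to derive the Marchenko--Pastur equation \cite{MP67,BS10}. We need that computation only at real points to the right of the spectrum, where it takes a few lines. Finally, obtaining an overlap by differentiating a convex limit is a standard device of statistical mechanics, used for spiked matrices in \cite{BCSvH24}, for example. Our contribution is to combine these ideas into a short and complete proof of the result of \cite{BDF17}.

\subsection{Organization of the paper}

Section~\ref{sec:gauss} states the main limit and deduces from it the behavior of SURE and the optimality of \eqref{eq:est}. Appendix~\ref{sec:proofs} proves the main limit.

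\section{Gaussian spiked population model}\label{sec:gauss}

\subsection{Asymptotic behavior of the empirical singular values}

The second limit in \eqref{eq:main} below is Proposition~3.2 of \cite{BDF17}.

\begin{prop}\label{prop:main}
Let $\bY$ follow the model of Definition~\ref{def:spiked}, and fix $k\ge1$. If $\sigma_k>c^{1/4}$, then almost surely
\begin{equation}\label{eq:main}
\lim_{n\to\infty}\ts_k=\rho(\sigma_k)
\qquad\text{and}\qquad
\lim_{n\to\infty}T_k=\frac1{\rho(\sigma_k)}\Big(1+\frac1{\sigma_k^2}\Big).
\end{equation}
If $\sigma_k\le c^{1/4}$, then $\limsup_n\ts_k\le c_+$ almost surely.
\end{prop}

\subsection{Limits of SURE and of the data-driven weights}

In the rest of this section we fix $r\le r^*$ with $\sigma_r>c^{1/4}$, as in \cite{BDF17}. For $k\le r$, put $\rho_k=\rho(\sigma_k)$ and
\begin{equation}\label{eq:eta}
\eta_k=\sigma_k\rho'(\sigma_k)=\frac{\sigma_k^2-c/\sigma_k^2}{\rho_k}
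=\frac1{\rho_k}\sqrt{(\rho_k^2-1-c)^2-4c}\;>0 .
\end{equation}
The equalities follow from \eqref{eq:rho}. The last two expressions are the shrinkage rules of \cite{Nad14} and \cite{GD17}.

\begin{prop}\label{prop:sure}
Let $f_1,\dots,f_r$ be continuously differentiable on $(c_+,\infty)$. Then almost surely
\begin{equation}\label{eq:limsure}
\lim_{n\to\infty}\overline{\SURE}(\hat{\bX}^f)
=\sum_{k=1}^r\Big[\big(f_k(\rho_k)-\rho_k\big)^2
+2f_k(\rho_k)\frac{\sigma_k^2(1+c)+2c}{\sigma_k^2\rho_k}\Big].
\end{equation}
This limit is minimal exactly when $f_k(\rho_k)=\eta_k$ for all $k\le r$. Moreover, the coefficients in \eqref{eq:est} satisfy $\hat\sigma_k\to\eta_k$ almost surely. The same holds with the threshold $1+\sqrt{n/m}$ in place of $c_+$.
\end{prop}

\begin{proof}
By Proposition~\ref{prop:main} and \eqref{eq:rho}, almost surely,
\[
\frac1m\Big(\frac{m-n}{\ts_k}+2nT_k\Big)\longrightarrow\frac{1+c+2c/\sigma_k^2}{\rho_k}=\rho_k-\eta_k .
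\]
Since $f_k'(\ts_k)/m\to0$, this gives \eqref{eq:limsure}. The $k$-th term of that sum equals $(f_k(\rho_k)-\eta_k)^2+\rho_k^2-\eta_k^2$, which identifies the minimizers. The same display gives $w_k(\bY)\ts_k\to\eta_k$. With either threshold the indicator is eventually one, because $\rho_k>c_+$.
\end{proof}

\subsection{Asymptotic optimality}

We now check that \eqref{eq:est} does asymptotically as well as the best coefficients chosen with knowledge of $\bX$.

\begin{prop}\label{prop:opt}
Almost surely, $d_k:=\tu_k^t\bX\tv_k\to\eta_k$ for every $k\le r$, and
\[
\lim_{n\to\infty}\|\hat{\bX}^r_w-\bX\|_F^2
=\lim_{n\to\infty}\min_{a\in\R^r}\Big\|\sum_{k=1}^ra_k\tu_k\tv_k^t-\bX\Big\|_F^2
=\sum_{k=1}^{r^*}\sigma_k^2-\sum_{k=1}^r\eta_k^2 .
\]
\end{prop}

\begin{proof}
Let $N_k(M)$ be the sum of the $k$ largest singular values of $M$. By Ky Fan's formula, it is the maximum of $\sum_{\ell\le k}x_\ell^tMy_\ell$ over orthonormal families $(x_\ell)$ and $(y_\ell)$. Choosing the singular vectors of $\bY$ gives
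\[
\varepsilon\,(d_1+\dots+d_k)\le N_k(\bY+\varepsilon\bX)-N_k(\bY)\qquad(\varepsilon\in\R).
\]
For small $|\varepsilon|$, Proposition~\ref{prop:main} applied to $\bX$ and to $(1+\varepsilon)\bX$ shows that the right side tends almost surely to $\sum_{\ell\le k}[\rho((1+\varepsilon)\sigma_\ell)-\rho(\sigma_\ell)]$. Divide by $\varepsilon$, and let it tend to zero through rationals of each sign. By \eqref{eq:eta}, we get $d_1+\dots+d_k\to\eta_1+\dots+\eta_k$ for each $k\le r$. Hence $d_k\to\eta_k$. The other claims follow from $\hat\sigma_k\to\eta_k$ and the identity
\[
\Big\|\sum_{k=1}^ra_k\tu_k\tv_k^t-\bX\Big\|_F^2=\|\bX\|_F^2-\sum_{k=1}^rd_k^2+\sum_{k=1}^r(a_k-d_k)^2. \qedhere
\]
\end{proof}

\appendix
\section{Proof of the main result}\label{sec:proofs}

\subsection{Technical results}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Besides the usual tail bounds for normal and $\chi^2$ variables, we use two standard inequalities, valid for all $s>0$. The first is \cite[Theorem~II.13]{DS01}:
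\begin{equation}\label{eq:norm}
\PP\big(\|\bW\|>1+\sqrt{n/m}+s\big)\le e^{-ms^2/2}.
\end{equation}
The second is L\'evy's inequality \cite[Theorem~5.1.4]{Ver18}. If $\theta$ is uniform on the unit sphere of $\R^n$ and $\varphi$ is $L$-Lipschitz on this sphere, then
\begin{equation}\label{eq:levy}
\PP\big(|\varphi(\theta)-\E\varphi(\theta)|>Ls\big)\le2e^{-\kappa ns^2},
\end{equation}
where $\kappa>0$ is an absolute constant.

\begin{lem}\label{lem:iso}
For each $n$, consider $O(n)$ pairs $(M,b)$. In each pair, $M$ is a random symmetric $n\times n$ matrix whose law is invariant under orthogonal conjugation, and $b$ is a random vector independent of $M$. Almost surely, for all large $n$, every pair satisfies
\[
\Big|\,b^tMb-|b|^2\,\frac{\tr M}{n}\Big|\le n^{-1/4}\,|b|^2\,\|M\| .
\]
\end{lem}

\begin{proof}
By invariance, the probability that a given pair fails is unchanged if $b$ is replaced by $|b|\theta$, with $\theta$ uniform on the sphere and independent of $(M,b)$. Given $M$, the function $\theta^tM\theta$ has mean $n^{-1}\tr M$ and is $2\|M\|$-Lipschitz. By \eqref{eq:levy}, the probability is at most $2e^{-\kappa\sqrt n/4}$. A union bound and the Borel--Cantelli lemma conclude.
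\end{proof}

We also use the identity $P^{-1}-Q^{-1}=P^{-1}(Q-P)Q^{-1}$ for invertible matrices. The absolute value of a trace is at most the rank times the norm, so
\begin{equation}\label{eq:rank}
|\tr P^{-1}-\tr Q^{-1}|\le\rank(P-Q)\,\big(\|P^{-1}\|+\|Q^{-1}\|\big).
\end{equation}

\subsection{Proof of Proposition \ref{prop:main}}

All asymptotic statements below hold almost surely. Complete $\bv_1,\dots,\bv_{r^*}$ to a deterministic orthonormal basis $\bv_1,\dots,\bv_m$ of $\R^m$. The vectors $\xi_j=\bW\bv_j$ are independent with law $\mathcal N(0,I_n/m)$, and
\[
\bY\bY^t=A+BB^t,\qquad A=\sum_{j>r^*}\xi_j\xi_j^t,\qquad
B=\big[\sigma_1\bu_1+\xi_1,\ \dots,\ \sigma_{r^*}\bu_{r^*}+\xi_{r^*}\big].
\]
The matrix $A$ is independent of $B$, and its law is invariant under orthogonal conjugation. Normal and $\chi^2$ tail bounds, inequality \eqref{eq:norm} and the Borel--Cantelli lemma give
\begin{equation}\label{eq:basic}
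\max_{j\le m}\big||\xi_j|^2-c\big|\to0,\qquad
B^tB\to\diag(c+\sigma_\ell^2)_{\ell\le r^*},\qquad
\limsup_n\|A\|\le c_+^2 .
\end{equation}
For a fixed $\sigma>c^{1/4}$, set
\[
z=\rho^2(\sigma),\qquad R=(zI-A)^{-1},\qquad h=h_n(\sigma)=\frac1n\tr R,
\]
and let $R_j=(zI-A+\xi_j\xi_j^t)^{-1}$ for $j>r^*$. These inverses exist almost surely, since the determinants are nonzero polynomials in the entries of $\bW$. As $z>c_+^2$, for large $n$ they are positive definite and bounded in norm, uniformly in $n$ and $j$.

\medskip
\noindent\textbf{Step 1: the noise columns.} We show that
\begin{equation}\label{eq:h}
h_n(\sigma)\longrightarrow\frac1{c+\sigma^2}.
\end{equation}
The matrix $R_j$ has an invariant law and is independent of $\xi_j$. By Lemma~\ref{lem:iso}, \eqref{eq:rank} and \eqref{eq:basic}, we have $q_j:=\xi_j^tR_j\xi_j=ch+o(1)$ uniformly in $j$. The identity $R-R_j=R\xi_j\xi_j^tR_j$ gives $(\xi_j^tR\xi_j)(1-q_j)=q_j$. Hence, uniformly in $j$,
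\[
(\xi_j^tR\xi_j)(1-ch)=ch+o(1).
\]
Sum over $j>r^*$ and divide by $n$. Since $\sum_j\xi_j^tR\xi_j=\tr(RA)=n(zh-1)$ and $(m-r^*)/n\to1/c$, we obtain $(zh-1)(1-ch)=h+o(1)$. By \eqref{eq:rho}, this reads
\[
1-(z+c-1)h+czh^2=\big(1-(c+\sigma^2)h\big)\big(1-(c+c/\sigma^2)h\big)\longrightarrow0 .
\]
The bounded sequence $h_n(\sigma)$ thus has only two possible limit points, namely $1/(c+\sigma^2)$ and the larger number $1/(c+c/\sigma^2)$. Apply this conclusion also to some $\sigma'\in(c^{1/4},\sigma)$. For large $n$ we have $\|A\|<\rho^2(\sigma')<\rho^2(\sigma)$, so $h_n(\sigma)\le h_n(\sigma')$. Therefore
\[
\limsup_n h_n(\sigma)\le\limsup_n h_n(\sigma')\le\frac1{c+c/\sigma'^2}<\frac1{c+c/\sigma^2}.
\]
This excludes the larger root and proves \eqref{eq:h}.

\medskip
\noindent\textbf{Step 2: the signal columns.} Apply Lemma~\ref{lem:iso} to $R$ and to the sums and differences of two columns of $B$. By polarization, \eqref{eq:basic} and \eqref{eq:h},
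\begin{equation}\label{eq:BRB}
B^tRB=h\,B^tB+o(1)\longrightarrow\diag\Big(\frac{c+\sigma_\ell^2}{c+\sigma^2}\Big)_{\ell\le r^*}.
\end{equation}
For large $n$, put $C=R^{1/2}B$, so that
\[
R^{1/2}(zI-\bY\bY^t)R^{1/2}=I-CC^t .
\]
Congruent matrices have the same number of negative eigenvalues. So $\bY\bY^t$ has as many eigenvalues above $z$ as $CC^t$, or equivalently $C^tC=B^tRB$, has above $1$. If $\sigma$ is none of the $\sigma_\ell$, it follows from \eqref{eq:BRB} that
\[
\#\{\ell:\ts_\ell>\rho(\sigma)\}=\#\{\ell:\sigma_\ell>\sigma\}\qquad\text{for all large }n.
\]
Thus, eventually, $\ts_k>\rho(\sigma)$ if and only if $\sigma_k>\sigma$. Let $\sigma$ range over the rationals above $c^{1/4}$ other than the $\sigma_\ell$. We get $\ts_k\to\rho(\sigma_k)$ when $\sigma_k>c^{1/4}$, and $\limsup_n\ts_k\le c_+$ otherwise.

\medskip
\noindent\textbf{Step 3: the limit of $T_k$.} Suppose that $\sigma_k>c^{1/4}$ and take $\sigma=\sigma_k$, so that $\ts_k^2\to z$. The positive $\sigma_\ell$ are distinct. Hence Step~2, applied to the indices adjacent to $k$, gives $\delta>0$ such that $|z-\ts_\ell^2|\ge\delta$ for all $\ell\ne k$ and all large $n$. The matrix
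\[
P=zI-\bY\bY^t+\ts_k^2\,\tu_k\tu_k^t
\]
has eigenvalues $z$ and $z-\ts_\ell^2$ for $\ell\ne k$, so $\|P^{-1}\|$ is bounded. It differs from $zI-A$ by a matrix of rank at most $r^*+1$. By \eqref{eq:rank} and \eqref{eq:h},
\[
\frac1n\sum_{\ell\ne k}\frac1{z-\ts_\ell^2}=\frac1n\tr P^{-1}-\frac1{nz}
=h_n(\sigma_k)+O(1/n)\longrightarrow\frac1{c+\sigma_k^2}.
\]
For large $n$, replacing $z$ by $\ts_k^2$ changes the left side by at most $2\delta^{-2}|\ts_k^2-z|$, which tends to zero. Multiplying by $\ts_k$ and using \eqref{eq:rho}, we conclude that
\[
T_k\longrightarrow\frac{\rho(\sigma_k)}{c+\sigma_k^2}=\frac1{\rho(\sigma_k)}\Big(1+\frac1{\sigma_k^2}\Big).
\]
This proves Proposition~\ref{prop:main}. \qed

\begin{rem}
If the limits of the $\ts_\ell$ are taken as known, as in \cite{BDF17}, then Step~1 can be dropped. The first equality in \eqref{eq:BRB} shows that the $k$-th largest eigenvalue of $B^tRB$ is $(c+\sigma_k^2)h_n(\sigma)+o(1)$. This eigenvalue exceeds $1$ exactly when $\ts_k>\rho(\sigma)$. Hence
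\[
\limsup_n h_n(\sigma'')\le\frac1{c+\sigma_k^2}\le\liminf_n h_n(\sigma')
\qquad\text{for }c^{1/4}<\sigma'<\sigma_k<\sigma''.
\]
By the bound on $\|A\|$, the functions $h_n$ are eventually Lipschitz near $\sigma_k$ with a common constant. So $h_n(\sigma_k)\to1/(c+\sigma_k^2)$, which is the only case of \eqref{eq:h} that Step~3 uses.
\end{rem}

\begin{thebibliography}{BCSvH24}

\bibitem[BCSvH24]{BCSvH24}
A.~S. Bandeira, G.~Cipolloni, D.~Schr\"oder and R.~van Handel.
Matrix concentration inequalities and free probability II. Two-sided bounds and applications.
arXiv:2406.11453, 2024.

\bibitem[BDF17]{BDF17}
J.~Bigot, C.~Deledalle and D.~F\'eral.
Generalized SURE for optimal shrinkage of singular values in low-rank matrix denoising.
\emph{J. Mach. Learn. Res.}, 18(137):1--50, 2017. arXiv:1605.07412.

\bibitem[BGN12]{BGN12}
F.~Benaych-Georges and R.~R. Nadakuditi.
The singular values and vectors of low rank perturbations of large rectangular random matrices.
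\emph{J. Multivariate Anal.}, 111:120--135, 2012.

\bibitem[BS06]{BS06}
J.~Baik and J.~W. Silverstein.
Eigenvalues of large sample covariance matrices of spiked population models.
\emph{J. Multivariate Anal.}, 97:1382--1408, 2006.

\bibitem[BS10]{BS10}
Z.~Bai and J.~W. Silverstein.
\emph{Spectral Analysis of Large Dimensional Random Matrices}.
Springer, second edition, 2010.

\bibitem[CSLT13]{CSLT13}
E.~J. Cand\`es, C.~A. Sing-Long and J.~D. Trzasko.
Unbiased risk estimates for singular value thresholding and spectral estimators.
\emph{IEEE Trans. Signal Process.}, 61:4643--4657, 2013.

\bibitem[DS01]{DS01}
K.~R. Davidson and S.~J. Szarek.
Local operator theory, random matrices and Banach spaces.
In \emph{Handbook of the Geometry of Banach Spaces}, vol.~I, 317--366. North-Holland, 2001.

\bibitem[GD17]{GD17}
M.~Gavish and D.~L. Donoho.
Optimal shrinkage of singular values.
\emph{IEEE Trans. Inform. Theory}, 63:2137--2152, 2017.

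\bibitem[JY18]{JY18}
I.~M. Johnstone and J.~Yang.
Notes on asymptotics of sample eigenstructure for spiked covariance models with non-Gaussian data.
arXiv:1810.10427, 2018.

\bibitem[MP67]{MP67}
V.~A. Marchenko and L.~A. Pastur.
Distribution of eigenvalues for some sets of random matrices.
\emph{Math. USSR Sb.}, 1:457--483, 1967.

\bibitem[Nad08]{Nad08}
B.~Nadler.
Finite sample approximation results for principal component analysis: a matrix perturbation approach.
\emph{Ann. Statist.}, 36:2791--2817, 2008.

\bibitem[Nad14]{Nad14}
R.~R. Nadakuditi.
OptShrink: an algorithm for improved low-rank signal matrix denoising by optimal, data-driven singular value shrinkage.
\emph{IEEE Trans. Inform. Theory}, 60:3002--3018, 2014.

\bibitem[Pau07]{Pau07}
D.~Paul.
Asymptotics of sample eigenstructure for a large dimensional spiked covariance model.
\emph{Statist. Sinica}, 17:1617--1642, 2007.

\bibitem[SN13]{SN13}
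A.~A. Shabalin and A.~B. Nobel.
Reconstruction of a low-rank matrix in the presence of Gaussian noise.
\emph{J. Multivariate Anal.}, 118:67--76, 2013.

\bibitem[Ste81]{Ste81}
C.~M. Stein.
Estimation of the mean of a multivariate normal distribution.
\emph{Ann. Statist.}, 9:1135--1151, 1981.

\bibitem[Ver18]{Ver18}
R.~Vershynin.
\emph{High-Dimensional Probability}.
Cambridge University Press, 2018.

\end{thebibliography}

\end{document}
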